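\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MYO}{\mathrm{MYO}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal Liquidity Provision for a Returning Trader:\\
Virtual Values, Market Breakdown, and Sharp Profit Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milionis, Moallemi and Roughgarden showed that a monopolist automated market
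maker (AMM) facing adverse selection maximizes its profit from one trade by
quoting a bid and an ask at roots of two virtual value functions. They
conjectured that their insights carry over to a market maker that is not myopic.
We extend their theorem to $T$ rounds with a returning trader. We assume that the
trader's deviations from a public reference price are independent across rounds,
that the AMM commits to terms that depend only on her reports, and that no round
may leave a truthful trader with negative utility. We characterize the optimal
AMM through generalized virtual values, and show by an explicit two-round example
that it can have a curved allocation rule and no spread at all. We prove an exact
no-trade theorem: each round has an explicit index $\rho_t$, and positive profit
is possible if and only if $\sum_t\rho_t>1$, whereas a myopic market maker needs
$\max_t\rho_t>1$. Finally, we consider identical rounds with a continuous positive
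density on a compact interval and a linear update rule with noise weight
$\lambda$. The myopic profit has order $\lambda^2T$. The optimal profit has order
$\min\{\lambda T,\ \lambda^2T+\lambda^3T^2\}$, and we find the sharp constant in
each of the three resulting regimes.
\end{abstract}

\section{Introduction}

\subsection{Market Makers and Returning Traders}

A market maker earns money from traders who have their own reasons to trade, and
loses money to traders who know more than it does. Milionis, Moallemi and
Roughgarden~\cite{MMR} cast this tradeoff as an auction design problem. A trader
reports an estimate of an asset's price. The market maker buys or sells up to one
unit, and values the trade at a price that it revises in light of the report.
Their main theorem says that the best incentive-compatible AMM sells a full unit
above one threshold, buys a full unit below another, and leaves a
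\emph{no-trade gap} in between. The thresholds are roots of two virtual value
functions.

That theorem optimizes a single trade. The concluding section of~\cite{MMR} asks
what happens under a cumulative, possibly discounted, objective, and conjectures
that the insights stay the same. We study this question when the \emph{same}
trader comes back. The market maker can then pay for today's information with
better terms tomorrow. We find that virtual values survive, but the shape of the
optimal rule, the condition for the market to open, and the order of the profit
can all change.

\subsection{The Uniform Case and a Preview of the General Results}

Suppose that in each of $T$ rounds the trader's estimate differs from a public
reference price by an independent amount $v$, uniform on $[-1,1]$. On learning
$v$, the market maker moves its own valuation by $(1-\lambda)v$. Thus $\lambda=1$
is pure noise trading, and a small $\lambda$ means severe adverse selection. The
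AMM of~\cite{MMR} trades when $|v|\ge1-\delta$ with $\delta=\lambda/(1+\lambda)$.
It earns $\lambda^2T/(2+2\lambda)$ in total.

Here the optimal AMM also uses thresholds $\pm(1-\delta)$, but it chooses $\delta$
according to a \emph{balance} that it owes the trader. The balance tends to rise
when she has a strong wish to trade, and falls when she does not trade. The
profits compare as follows, asymptotically.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Horizon & Myopic profit & Optimal profit\\ \hline
$T\ll1/\lambda$ & $\frac12\lambda^2T$ & $\frac12\lambda^2T$\\ \hline
$1/\lambda\ll T\ll1/\lambda^2$ & $\frac12\lambda^2T$ & $\frac43\lambda^3T^2$\\ \hline
$T\gg1/\lambda^2$ & $\lambda^2T/(2+2\lambda)$ &
$\frac12\lambda T-\sqrt{\frac1{12}T\log(\lambda^2T)}$\\ \hline
\end{tabular}
\end{center}

The middle regime exists only under severe adverse selection. In it, profit grows
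quadratically with the length of the relationship.

Our general results concern the model of Section~\ref{sec:model}: independent
rounds, commitment, terms that depend only on reports, and nonnegative trader
utility in every round.

\begin{inftheorem}
An optimal AMM needs to remember only the balance. Its allocation rule in each
round is a book of orders placed at maximizers of two integrated virtual value
functions. For $T=1$ these virtual values are those of~\cite{MMR}.
\end{inftheorem}

\begin{inftheorem}
Let $\rho_t$ be the best ratio of gains from trade to trader rent over all single
orders in round $t$. The market maker can earn a positive profit exactly when
$\rho_1+\dots+\rho_T>1$.
\end{inftheorem}

\begin{inftheorem}
With identical rounds and a linear update rule, the three regimes above occur for
every continuous positive density on a compact interval, with explicit constants.
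\end{inftheorem}

These are Theorems~\ref{thm:opt}, \ref{thm:notrade} and~\ref{thm:rates}.
Proposition~\ref{prop:laplace} solves a two-round market with Laplace deviations
in closed form. Its optimal first-round rule is unique and has no no-trade gap.

\subsection{Related Work}

\paragraph{Optimal AMMs.}
Our one-round model is that of~\cite{MMR}, which builds on
Myerson~\cite{Myerson}. Curry, Fan and Parkes~\cite{CFP} extend it to several
assets traded at once, prove a transport duality, and solve a family of two-asset
uniform instances. Without adverse selection, Basford and Condorelli~\cite{BC}
solve the one-shot problem of selling any number of uniform goods. These papers
treat a single interaction.

\paragraph{Dynamic auctions.}
The closest methods come from repeated auctions with ex-post participation
constraints, studied by Papadimitriou et al.~\cite{PPPR}, Ashlagi, Daskalakis and
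Haghpanah~\cite{ADH}, and Mirrokni et al.~\cite{MPTZ}. The reduction to a balance
and the resulting recursion are from~\cite{ADH,MPTZ}, and go back to
promised-utility methods~\cite{TW,KLT}. Mirrokni et al.~\cite{MPTZ2} show that
optimal dynamic auctions maximize a virtual welfare. In these auction models the
seller's cost does not depend on the buyer's information.
Proposition~\ref{prop:ic} and Theorems~\ref{thm:vw} and~\ref{thm:opt} adapt their
ideas to two-sided trade with adverse selection. To our knowledge,
Theorem~\ref{thm:notrade}, Proposition~\ref{prop:laplace} and the rates in
Theorem~\ref{thm:rates} have no counterpart there.

\paragraph{Linking many trades.}
It is known that linking many independent decisions makes incentive constraints
cheap~\cite{Armstrong,JS}, and that repeated auctions can approach the first
best~\cite{BMP}. The leading term in our third regime is an instance of this
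effect. Frick, Iijima and Ishii~\cite{FII} find a correction of the same
square-root-logarithm form in a static screening problem. Our first two regimes
are far from the first best.

\paragraph{Market microstructure.}
Market breakdown under adverse selection is studied by Glosten and
Milgrom~\cite{GM} and, for a monopolist, by Glosten~\cite{Glosten}. Short-lived
private information is a standard assumption~\cite{AP}. Lasting relationships are
known to reduce adverse selection when the dealer can detect and punish informed
trading after the fact~\cite{BMW,DF}. Our market maker has no such ability.

\section{Repeated automated market makers}
\label{sec:model}

A risk-neutral market maker meets one risk-neutral trader in rounds
$t=1,\dots,T$. Round $t$ has a public reference price $p_t$, and the trader
privately learns her estimate $p_t+v_t$. Given $v_t$, the market maker would value
the asset at $\pi_t=p_t+v_t-s_t(v_t)$. So $\pi_t$ is the update rule
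of~\cite{MMR}, and $s_t(v_t)$ is the gain from moving one unit to the trader.

\begin{assumption}
\label{ass:main}
The deviations $v_1,\dots,v_T$ are independent and have finite means. Each $v_t$
has a continuous positive density $f_t$ on a closed, possibly unbounded, interval
$I_t$ with $0$ in its interior. Each $s_t$ is continuous, and $s_t(v)$ lies
between $0$ and $v$.
\end{assumption}

This assumption is in force throughout. Rounds need not be identical, so a common
discount factor can be absorbed by rescaling $v_t$ and $s_t$.

A \textbf{repeated AMM} commits to measurable rules $x_t\in[-1,1]$ and
$y_t\in\mathbb R$ that are functions of the first $t$ reported deviations. In
round $t$ the trader receives $x_t$ units and pays $p_tx_t+y_t$. Her utility is
$u_t=v_tx_t-y_t$, and the market maker's profit is
\[
p_tx_t+y_t-\pi_tx_t=s_t(v_t)x_t-u_t .
\]

Two restrictions are built into this definition. First, reports do not move later
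reference prices. This differs from the sequential picture sketched
in~\cite{MMR}, where each posterior becomes the next prior. It fits a trader whose
information is short-lived, or one who trades $T$ unrelated assets in turn.
Second, as in~\cite{MMR}, terms cannot be contingent on later price movements.

\subsection{Incentive-compatible repeated AMMs}

\begin{definition}
A repeated AMM is \emph{incentive compatible} (IC) if, after any past reports and
for any current deviation, reporting truthfully from then on gives the trader a
finite expected utility that no other strategy exceeds. It is \emph{individually
rational} (IR) if truthful reports always give $u_t\ge0$ in every round.
\end{definition}

IR rules out charging the trader in advance for future access. Let $\OPT$ be the
supremum of the expected total profit over IC and IR repeated AMMs. Let $\MYO$ be
the sum of the $T$ one-round optima. Clearly $\OPT\ge\MYO$.

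Let $\G_t$ be the set of convex $1$-Lipschitz functions $g:I_t\to[0,\infty)$. A
\textbf{balance process} consists of a number $M_0\ge0$ and variables
$M_t=g_t(v_t)$, where $g_t\in\G_t$ depends measurably on $v_1,\dots,v_{t-1}$ and
satisfies $\int g_tf_t=M_{t-1}$. It is a nonnegative martingale.

\begin{proposition}[Characterization of IC repeated AMMs]
\label{prop:ic}
Allocation rules $x_t$ belong to an IC and IR repeated AMM with expected trader
utility $M_0$ if and only if there is a balance process starting at $M_0$ such that
$x_t$ is always a subgradient of $g_t$ at $v_t$. In that case
\begin{equation}
\label{eq:profit}
\E[\mathrm{Profit}]=\sum_{t=1}^T\E[s_t(v_t)g_t'(v_t)]-M_0 .
\end{equation}
\end{proposition}

\begin{proof}
Given the AMM, let $M_t$ be the truthful total utility $\sum_ku_k$ averaged over
$v_{t+1},\dots,v_T$, and let $g_t$ be $M_t$ as a function of $v_t$. IR gives
$g_t\ge0$, and independence gives $\int g_tf_t=M_{t-1}$. A trader with deviation
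$v$ may report $w$ and be truthful afterwards, so IC gives
\begin{equation}
\label{eq:subgrad}
g_t(v)\ge g_t(w)+(v-w)x_t(w).
\end{equation}
Hence $g_t$ is convex and $1$-Lipschitz, with subgradient $x_t$.

Conversely, given the process, charge the trader her reported value for each trade,
and refund $M_T$ in round $T$. This is IR. Under reports $w_1,\dots,w_T$, with
$g_t$ and $M_t$ computed from the reports, her total utility is
\[
M_0+\sum_t\bigl[g_t(w_t)+(v_t-w_t)x_t-M_{t-1}\bigr]
\le M_0+\sum_t\bigl[g_t(v_t)-M_{t-1}\bigr]
\]
by~\eqref{eq:subgrad}, with equality in each truthful round. Each term on the right
has mean zero given the past and is at most $|v_t|+\E|v_t|$ in absolute value. The
same computation applies from any history, so the AMM is IC.
Equation~\eqref{eq:profit} follows because $x_t=g_t'(v_t)$ almost surely.
\end{proof}

We call the sum in~\eqref{eq:profit} the \emph{gains}. A process can always
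\emph{stop} trading by taking $g_t$ constant.

\paragraph{Order books.}
Write $a^\pm=\max\{\pm a,0\}$. Every $g\in\G_t$ can be written as
\begin{equation}
\label{eq:book}
g(v)=c+\int(v-r)^+\,\nu_u(dr)+\int(r-v)^+\,\nu_l(dr),
\end{equation}
where $c=\inf g$, the measure $\nu_u$ has distribution function $(g')^+$, and
$\nu_l$ has tail function $(g')^-$. Both measures live on $I_t$ and have mass at
most one. There is no mass of $\nu_u$ at $\sup I_t$, and none of $\nu_l$ at
$\inf I_t$. We call $(c,\nu_u,\nu_l)$ the \emph{book} of $g$, and we call
$(v-r)^+$ an \emph{ask} and $(r-v)^+$ a \emph{bid} at $r$. Conversely, any $c\ge0$
and any two measures of mass at most one with finite integrals
in~\eqref{eq:book} define an element of $\G_t$.

\section{Optimal liquidity provision via shadow prices}

\subsection{Expected profit as virtual welfare}

In a single round, each unit of rent left to the trader costs the market maker one
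unit. With more rounds, the cost is partly recovered, because a larger balance
supports more trade later. We track this with shadow prices.

Fix a round and drop its index. Take a number $b$, the shadow price before the
report, and a function $\beta\ge0$ with $\E[\beta(v)(1+|v|)]<\infty$, the shadow
price after it. Define the \textbf{virtual value functions}
\begin{align*}
\phi_u(v)&=s(v)-\frac1{f(v)}\int_{w>v}(b-\beta(w))f(w)\,dw,\\
\phi_l(v)&=-s(v)-\frac1{f(v)}\int_{w<v}(b-\beta(w))f(w)\,dw,
\end{align*}
and their integrals $\Phi_u(r)=\E[\phi_u(v);v>r]$ and
$\Phi_l(r)=\E[\phi_l(v);v<r]$. For $b=1$ and $\beta=0$ these are the virtual
values of~\cite{MMR}. The \textbf{virtual welfare} of $g\in\G$ is
\[
L(g)=\E\bigl[\phi_u\,(g')^++\phi_l\,(g')^-\bigr]-(b-\E\beta)\inf g .
\]
Substituting~\eqref{eq:book} and applying Fubini's theorem gives
\begin{equation}
\label{eq:L}
L(g)=\E[sg'-(b-\beta)g]=\int\Phi_u\,d\nu_u+\int\Phi_l\,d\nu_l-(b-\E\beta)c .
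\end{equation}
By linearity, the second equality holds for every representation~\eqref{eq:book}.
If $\E\beta=b$, then $\phi_l=-\phi_u$ and $L(g)=\E[\phi_ug']$.

\begin{theorem}[Expected profit and virtual welfare]
\label{thm:vw}
Let $b_0=1$, and let $b_t\ge0$ be bounded measurable functions of $v_1,\dots,v_t$.
Let $L_t$ be the virtual welfare in round $t$ with $b=b_{t-1}$ and $\beta=b_t$. Then
every balance process satisfies
\[
\E[\mathrm{Profit}]=\sum_{t=1}^T\E[L_t(g_t)]-\E[b_TM_T].
\]
\end{theorem}

\begin{proof}
The martingale property gives
$\E[(b_{t-1}-b_t)M_t]=\E[b_{t-1}M_{t-1}]-\E[b_tM_t]$. Sum over $t$, and
use~\eqref{eq:profit} and~\eqref{eq:L}.
\end{proof}

\subsection{The optimal allocation rule}

Set $V_{T+1}=0$ and, for $m\ge0$,
\begin{equation}
\label{eq:dp}
V_t(m)=\sup\bigl\{\E[s_tg'+V_{t+1}(g)]:\ g\in\G_t,\ \E g=m\bigr\}.
\end{equation}
At $m=0$ only $g=0$ is feasible, so $V_t(0)=0$. We write $V_t'(0)\in[0,\infty]$
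for the right derivative.

\begin{theorem}[Optimal repeated AMM]
\label{thm:opt}
Under Assumption~\ref{ass:main}, the supremum in~\eqref{eq:dp} is attained. Each
$V_t$ is bounded, continuous, concave and nondecreasing, and is differentiable on
$(0,\infty)$. We have $\OPT=\max_m\{V_1(m)-m\}$. An optimal AMM starts at a
maximizing $m$ and uses in round $t$ a maximizer of~\eqref{eq:dp} for the balance
$M_{t-1}$.

Moreover, let $m>0$, and let $g$ be feasible in~\eqref{eq:dp} with book
$(c,\nu_u,\nu_l)$. Put $b=V_t'(m)$ and $\beta(v)=V_{t+1}'(g(v))$. Then $g$ is a
maximizer if and only if:
\begin{enumerate}
\item[(i)] $\E[\beta|v|]<\infty$ and $\E\beta\le b$, with $\E\beta=b$ if $c>0$;
\item[(ii)] for $j\in\{u,l\}$, the measure $\nu_j$ is concentrated on the maximizers
of $\Phi_j$, and has mass one if $\sup\Phi_j>0$.
\end{enumerate}
In particular, every order in the interior of $I_t$ sits at a root of the
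corresponding virtual value function.
\end{theorem}

\begin{proof}
We use backward induction, and write $V=V_{t+1}$. The function $V_t$ is at most
$\sum_k\E|v_k|$. It is concave because the objective is concave in $g$, and
nondecreasing because we may add a constant to $g$.

Let $m_k\to m$, and let $g_k$ be feasible for $m_k$. Since
$g_k(0)\le m_k+\E|v|$, a subsequence converges locally uniformly to some
$g\in\G_t$. By convexity the derivatives converge almost everywhere. Dominated
convergence gives $\E g=m$ and convergence of the objective. So the supremum is
attained and $V_t$ is upper semicontinuous. Being concave, it is continuous. The
sets of maximizers are compact and have a closed graph, so they admit a Borel
selection in $m$. By induction, $V_t(m)$ is the largest value of the gains in rounds
$t,\dots,T$ from balance $m$. Proposition~\ref{prop:ic} gives the claims about
$\OPT$.

Now let $m>0$, and let $b$ be \emph{any} supergradient of $V_t$ at $m$. A feasible
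$g$ is a maximizer in~\eqref{eq:dp} if and only if it maximizes
\[
J(\tilde g)=\E[s\tilde g'+V(\tilde g)-b\tilde g]
\]
over all $\tilde g\in\G_t$. We claim that this happens if and only if
$\E[\beta(1+|v|)]<\infty$ and $g$ maximizes $L$. Sufficiency follows from
$V(\tilde g)\le V(g)+\beta(\tilde g-g)$. For necessity, the quotient
$[V(g+\eps(\tilde g-g))-V(g)]/\eps$ is bounded at $\eps=1$ and increases to
$\beta(\tilde g-g)$ as $\eps\downarrow0$, where $\infty\cdot0=0$. Monotone
convergence gives
\[
\E[s(\tilde g'-g')-b(\tilde g-g)]+\E[\beta(\tilde g-g)]\le0 .
\]
Concavity gives $0\le\beta g\le V(g)$, which is bounded. The choice
$\tilde g=1+|v|$ therefore yields the integrability of $\beta(1+|v|)$, and the
display then reads $L(\tilde g)\le L(g)$. This proves the claim.

In~\eqref{eq:L}, the three parts $c$, $\nu_u$ and $\nu_l$ can be chosen
independently. Also $\sup\Phi_j\ge0$, since $\Phi_j$ tends to zero at one end of
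$I_t$. So the condition in the claim is equivalent to (i) and (ii). The statement
about roots follows from $\Phi_u'=-\phi_uf$ and $\Phi_l'=\phi_lf$.

It remains to show that the supergradient is unique. Suppose that $b_1<b_2$ are
both supergradients, and fix a maximizer $g$. Conditions (i) and (ii) hold for both
values, with the same $\beta$. As $\E\beta\le b_1<b_2$, we have $c=0$. Since $m>0$,
one of the two measures is nonzero, say $\nu_u$. So some $r<\sup I_t$ maximizes
$\Phi_u$ for both $b_1$ and $b_2$. If $r$ is interior, both versions of
$\phi_u(r)f(r)$ vanish, although they differ by $(b_2-b_1)\Pr[v>r]>0$. If
$r=\min I_t$, then for $b_2$ we have $\Phi_u'(r)=-s(r)f(r)+b_2-\E\beta>0$, so $r$
is not a maximizer. Both cases are contradictions.
\end{proof}

For $T=1$, the profit is~\eqref{eq:L} with $b=1$ and $\beta=0$. On a compact
interval it is maximized by one ask at a maximizer of $\Phi_u$ and one bid at a
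maximizer of $\Phi_l$. They lie on opposite sides of zero, because $\phi_u<0$ for
$v\le0$ and $\phi_l<0$ for $v\ge0$. This is the optimal rule of~\cite{MMR}. For
$T>1$, the virtual values depend on the book itself and can vanish on a whole
interval, as Proposition~\ref{prop:laplace} will show.

\subsection{An exact no-trade theorem}

Define the \textbf{index} of round $t$ by
\[
\rho_t=\max\left\{\sup_r\frac{\E[s_t(v_t);\,v_t>r]}{\E(v_t-r)^+},\ \
\sup_r\frac{\E[-s_t(v_t);\,v_t<r]}{\E(r-v_t)^+}\right\}\in[0,\infty],
\]
where $r$ ranges over the points of $I_t$ with a positive denominator.

\begin{theorem}[No-trade theorem]
\label{thm:notrade}
Under Assumption~\ref{ass:main}, $\OPT>0$ if and only if $\sum_t\rho_t>1$. In
contrast, $\MYO>0$ if and only if $\max_t\rho_t>1$.
\end{theorem}

\begin{proof}
Suppose that $\sum_t\rho_t\le1$. By~\eqref{eq:book}, $\E[s_tg']\le\rho_t\E g$ for
every $g\in\G_t$. So the gains of any balance process are at most
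$\sum_t\rho_t\E M_{t-1}\le M_0$, and the profit is at most zero.

Suppose that $\sum_t\rho_t>1$. Choose in each round a single ask or bid $R_t$ whose
ratio $\tilde\rho_t=\E[s_tR_t']/\E R_t$ is nonnegative, such that
$\sum_t\tilde\rho_t>1$. Start from $M_0=m$ and set
\[
g_t=\frac{M_{t-1}}{\E R_t}\,R_t ,
\]
stopping for good the first time the coefficient would exceed one. The expected
gain in round $t$ is
\[
m\,\tilde\rho_t\ \E\Bigl[\prod_{k<t}\frac{R_k(v_k)}{\E R_k};\
\text{not stopped by round }t\Bigr].
\]
As $m\downarrow0$, the event increases to the whole space, so the expectation tends
to one. The profit is $m(\sum_t\tilde\rho_t-1-o(1))$, which is positive for small
$m$. The claim about $\MYO$ is the case $T=1$, applied to each round.
\end{proof}

The no-trade corollary of~\cite{MMR} concerns $s=0$, where the index is zero. The
index does not change when a round is rescaled, so the threshold is the same for
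every positive discount factor.

For an example that meets the standing assumptions of~\cite{MMR}, let $v_t$ be
uniform on $[-1,1]$ and let $s_t(v)=\lambda v(1-|v|)$ with $0<\lambda\le1$. The ratio
of an ask at $r\ge0$ is $\lambda$ times a weighted average of $v$ over $(r,1)$, and
asks at $r<0$ do worse than the ask at zero. So $\rho_t=\lambda$. A myopic market
maker earns nothing, while the optimal one earns a positive profit exactly when
$T>1/\lambda$.

\section{The linear update rule: shape of the optimum and sharp rates}

In this section the rounds are identically distributed and $s_t(v)=\lambda v$ with
$0<\lambda\le1$. This is the linear update rule of~\cite{MMR}.

\subsection{The no-trade gap can survive or disappear}

\begin{proposition}
If $v_t$ is uniform on $[-1,1]$, then~\eqref{eq:dp} always has a maximizer of the
form $g(v)=m+(|v|-1+\delta)^+-\delta^2/2$, with
$0\le\delta\le\min\{1,\sqrt{2m}\}$.
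\end{proposition}

\begin{proof}
By symmetry and concavity, some maximizer $g$ is even. Let $H=g(1)$. Integration by
parts shows that the current gain is $\lambda(H-m)$. Consider
$g_a(v)=\max\{a,H-1+|v|\}$. We have $g_a\le g$ for $a=g(0)$, and $g_a\ge g$ for
$a=H$. So $\E g_a=m$ for some $a\in[g(0),H]$, and this $g_a$ has the same current
gain as $g$.

If $a=0$, then $g_a\le g$ and the means agree, so $g_a=g$. Otherwise, note that
$g_a=a$ where $g<a$, and $a\le g_a\le g$ elsewhere. In both cases
$V_{t+1}(g)-V_{t+1}(g_a)\le V_{t+1}'(a)(g-g_a)$, and the right side has mean zero.
So $g_a$ is a maximizer. It has the stated form with $\delta=H-a$.
\end{proof}

The next example has a log-concave density with unbounded support. Let
$\gamma\approx0.27$ be the solution in $(0,1)$ of
\begin{equation}
\label{eq:gamma}
\int_0^{1-\gamma}\frac{e^{-z}}{\gamma+z}\,dz=1 .
\end{equation}
The left side decreases continuously to zero as $\gamma\uparrow1$. At
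$\gamma=e^{-2}$ it is at least $1+3e^{-2}$, because $e^{-z}\ge1-z$. So the solution
exists, is unique, and exceeds $e^{-2}$.

\begin{proposition}[An optimal AMM without a spread]
\label{prop:laplace}
Let $T=2$, $f(v)=\frac12e^{-|v|}$ and $r=1+1/\lambda+\log\gamma>0$. In every optimal
AMM, the first-round allocation is, almost everywhere,
\[
x_1(v)=\begin{cases}
\sgn(v)\,e^{|v|-1-1/\lambda},&|v|<r,\\
\sgn(v),&|v|>r.
\end{cases}
\]
\end{proposition}

\begin{proof}
In round 2 we have $\beta=0$ and $\phi_u(v)=\lambda v-b$ for $v\ge0$. For $b>0$,
the virtual welfare is maximized by orders at $\pm b/\lambda$, which leave the rent
$e^{-b/\lambda}$. Hence $V_2'(m)=-\lambda\log\min\{1,m\}$.

In round 1 we must maximize $J(g)=\E[\lambda vg'+V_2(g)-g]$ over $\G_1$. Let
$g(v)=\gamma e^{|v|-r}$ for $|v|\le r$, and $g(v)=\gamma+|v|-r$ otherwise. Then
$g\in\G_1$ and $g'=x_1$. Put $b=1$, $\beta=V_2'(g)$, and
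\[
k(v)=\lambda(|v|-1)-1+\beta(v).
\]
For $v\ge0$, the definition of $\phi_u$ gives
$\phi_u(v)=\int_0^\infty e^{-z}k(v+z)\,dz$. We have $k=0$ on $[-r,r]$, and
\[
k(r+z)=\lambda\bigl(z+\log\gamma-\log\min\{1,\gamma+z\}\bigr)\qquad(z\ge0).
\]
This function of $z$ is convex, vanishes at zero, and is first negative and then
positive. Integration by parts and~\eqref{eq:gamma} give
$\int_0^\infty e^{-z}k(r+z)\,dz=0$. It follows that $\phi_u=0$ on $[0,r]$ and
$\phi_u>0$ on $(r,\infty)$. It also follows that $\E k=0$, that is, $\E\beta=1$.
So $\phi_u$ is odd and $L(\tilde g)=\E[\phi_u\tilde g']$.

Thus $\tilde g$ maximizes $L$ exactly when $\tilde g'=\sgn(v)$ for $|v|>r$. By
concavity of $V_2$,
\[
J(\tilde g)-J(g)\le L(\tilde g)-L(g)\le0 .
\]
As $V_2$ is strictly concave on $[0,1]$, equality in the first step forces
$\tilde g=g$ on $[-r,r]$. Equality in the second then forces $\tilde g=g$
everywhere.
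\end{proof}

The myopic AMM for this market refuses to trade when $|v|<1/\lambda$. The optimal
AMM trades with almost every type in the first round, however severe the adverse
selection. So the bid-ask form of the optimum does not extend to a returning trader
in general.

\subsection{The optimal profit}

From now on $I=[\vmin,\vmax]$ is compact. Write $\ell_u=\vmax$, $\ell_l=-\vmin$,
$f_u=f(\vmax)$ and $f_l=f(\vmin)$, and set
\[
A=f_u\ell_u^{3/2}+f_l\ell_l^{3/2},\qquad B=f_u\ell_u^2+f_l\ell_l^2,\qquad
\mu=\E|v|,\qquad\sigma_0^2=\Var|v| .
\]
In the rest of the paper, $c$ and $C$ are positive constants that depend only on
$f$, and $C_\eps$ may also depend on $\eps$.

\begin{theorem}[Sharp profit rates]
\label{thm:rates}
Let the rounds share a fixed continuous positive density $f$ on a compact interval
with $0$ in its interior, and let $s_t(v)=\lambda v$ with $0<\lambda\le1$.
\begin{enumerate}
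\item[(a)] For all $T$ and $\lambda$, with constants depending only on $f$,
\[
\MYO=\Theta(\lambda^2T)\qquad\text{and}\qquad
\OPT=\Theta\bigl(\min\{\lambda T,\ \lambda^2T+\lambda^3T^2\}\bigr).
\]
\item[(b)] If $\lambda T\to0$, then both $\OPT$ and $\MYO$ are
$(1+o(1))\frac12B\lambda^2T$.
\item[(c)] If $\lambda T\to\infty$ and $\lambda^2T\to0$, then
$\OPT=(1+o(1))\frac43A^2\lambda^3T^2$.
\item[(d)] If $\lambda^2T\to\infty$, then
$\OPT=\mu\lambda T-(1+o(1))\,\sigma_0\sqrt{T\log(\lambda^2T)}$.
\end{enumerate}
\end{theorem}

By (a), myopia costs a factor $\Theta(\min\{1/\lambda,1+\lambda T\})$. This factor is
bounded under pure noise trading and has order $\sqrt T$ at $\lambda=T^{-1/2}$.

The upper bound rests on two lemmas. The first says that gains in one round force
the balance to fluctuate. The second says that a nonnegative balance can fluctuate
only so much.

\begin{lemma}
\label{lem:one}
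Let $g$ be convex and $1$-Lipschitz on $I$, with mean $m$ and variance $\sigma^2$,
and let $h=\max|g-m|$. Then $h\le C\sigma^{2/3}$, and for every $\eps>0$,
\[
\E[vg']\le(1+\eps)(3A^2\sigma^2)^{1/3}+C_\eps\sigma .
\]
\end{lemma}

\begin{proof}
We have $h\le|I|$, and $|g-m|\ge h/2$ on a subinterval of length $h/2$. So
$\sigma^2\ge ch^3$.

Fix $\eta\in(0,1)$. Choose a $C^1$ function $q$ that is within $\eta$ of $vf(v)$
and equals it at both endpoints. Convexity gives $\int|g'|\le4h$. Put
$h_u=(g(\vmax)-m)^+$ and $h_l=(g(\vmin)-m)^+$. Integrating $\int q\,(g-m)'$ by parts
gives
\[
\E[vg']\le4\eta h+f_u\ell_uh_u+f_l\ell_lh_l+C_\eta\sigma .
\]
At distance $z$ from the endpoint $j\in\{u,l\}$ we have $g-m\ge h_j-z$ whenever
$h_j>0$. If $h$ is below a threshold that depends on $\eta$, continuity of $f$
therefore gives $\sigma^2\ge(1-\eta)(f_uh_u^3+f_lh_l^3)/3$. By H\"older's
inequality,
\[
f_u\ell_uh_u+f_l\ell_lh_l\le A^{2/3}(f_uh_u^3+f_lh_l^3)^{1/3}
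\le\Bigl(\frac{3A^2\sigma^2}{1-\eta}\Bigr)^{1/3}.
\]
Since $h\le C\sigma^{2/3}$, the claim follows for small $\eta$. If $h$ is above the
threshold, then $\sigma$ is bounded below, and $\E[vg']\le\mu\le C_\eta\sigma$.
\end{proof}

For a balance process, let $\sigma_t$ and $h_t$ be these quantities for $g_t$. They
are known before round $t$. Given $\eps\in(0,1/2)$, call round $t$ \emph{calm} if
$h_t\le\eps M_{t-1}$.

\begin{lemma}
\label{lem:mart}
For every balance process with $M_0=m$ and every $p\in(0,1)$,
\[
\sum_t\E[\sigma_t^p;\ \text{calm}]\le
\frac{T^{1-p/2}}{1-\eps}\Bigl(\frac{m^2}{1-p}\Bigr)^{p/2},
\qquad
\sum_t\E[\sigma_t^{2/3};\ \text{not calm}]\le C_\eps\sqrt{Tm}.
\]
\end{lemma}

\begin{proof}
If $M_{t-1}=0$ then $\sigma_t=0$, so we may restrict all expectations involving
$\sigma_t$ to $M_{t-1}>0$. Comparing second derivatives on each side of zero shows
that
\[
1+py-(1+y)^p\ge\frac{p(1-p)}2\cdot\frac{y^2}{1+y^+}\qquad(y\ge-1).
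\]
Apply this with $y=M_t/M_{t-1}-1$, and put $e_t=\E M_t^p$. We get
\begin{equation}
\label{eq:drop}
e_{t-1}-e_t\ge\frac{p(1-p)}2\,
\E\Bigl[\frac{M_{t-1}^{p-1}\sigma_t^2}{M_{t-1}+h_t}\Bigr].
\end{equation}
In a calm round, $M_{t-1}\le M_t/(1-\eps)$. H\"older's inequality
and~\eqref{eq:drop} give
\begin{align*}
\E[\sigma_t^p;\text{calm}]
&\le\E[M_{t-1}^{p-2}\sigma_t^2;\text{calm}]^{p/2}\
\E[M_{t-1}^p;\text{calm}]^{1-p/2}\\
&\le\frac1{1-\eps}\Bigl(\frac{2(e_{t-1}-e_t)\,e_t^{2/p-1}}{p(1-p)}\Bigr)^{p/2}
\le\frac1{1-\eps}\Bigl(\frac{e_{t-1}^{2/p}-e_t^{2/p}}{1-p}\Bigr)^{p/2}.
\end{align*}
The last step uses the convexity of $e\mapsto e^{2/p}$. The differences
$e_{t-1}^{2/p}-e_t^{2/p}$ sum to at most $m^2$, so Jensen's inequality gives the
first claim.

In a round that is not calm, Lemma~\ref{lem:one} gives
$M_{t-1}+h_t\le C_\eps\sigma_t^{2/3}$. Summing~\eqref{eq:drop} with $p=1/2$ yields
$\sum_t\E[M_{t-1}^{-1/2}\sigma_t^{4/3};\text{not calm}]\le C_\eps\sqrt m$. Also
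$\sum_t\E M_{t-1}^{1/2}\le T\sqrt m$. The Cauchy--Schwarz inequality gives the second
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Step 1: the myopic profit.}
For fixed $\theta\in(0,1]$, let $K(\theta)=\sup_{g\in\G}\E[\lambda vg'-\theta g]$, so
that $\MYO=TK(1)$. By~\eqref{eq:book}, $K(\theta)$ is the value of the best ask plus
that of the best bid. An ask at $\vmax-\delta$ has value
\[
\lambda\,\E[v;\,v>\vmax-\delta]-\theta\,\E(v-\vmax+\delta)^+ .
\]
This is at most $C\lambda\delta-c\theta\delta^2$, and is at least
$c\lambda\delta-C\theta\delta^2$ when $\delta\le\ell_u/2$. Bids are symmetric. Hence
$K(1)=\Theta(\lambda^2)$, and only $\delta=O(\lambda/\theta)$ matters. In that range,
as $\lambda\to0$, the value is
$\lambda f_u\ell_u\delta-\theta f_u\delta^2/2+o(\lambda^2)$. Therefore
\begin{equation}
\label{eq:K}
K(\theta)=(1+o(1))\,\frac{B\lambda^2}{2\theta}\qquad(\lambda\to0).
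\end{equation}

\emph{Step 2: the upper bounds in (a) and (c).}
Since $\sigma_t\le|I|$, the term $C_\eps\sigma_t$ in Lemma~\ref{lem:one} is at most
$C_\eps\sigma_t^{4/5}$, and the whole bound is at most $C_\eps\sigma_t^{2/3}$. Use the
first form in calm rounds and the second in the others. Apply Lemma~\ref{lem:mart}
with $p=2/3$ and $p=4/5$, and rename $\eps$. The gains from $M_0=m$ are at most
\[
(1+\eps)\lambda(3ATm)^{2/3}+C_\eps\lambda T^{3/5}m^{4/5}+C_\eps\lambda\sqrt{Tm}.
\]
Split the cost $m$ into $(1-2\eps)m$, $\eps m$ and $\eps m$. Subtract these from the
three terms, and maximize each difference separately. Since
$\max_m\{am^{2/3}-m\}=4a^3/27$, renaming $\eps$ again gives
\begin{equation}
\label{eq:upper}
\OPT\le(1+\eps)\tfrac43A^2\lambda^3T^2+C_\eps\bigl(\lambda^5T^3+\lambda^2T\bigr).
\end{equation}
This is the upper bound in (c), and also in (a) when $\lambda^2T\le1$. When
$\lambda^2T>1$, we use $\OPT\le\mu\lambda T$.

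\emph{Step 3: the lower bounds in (a) and (d).}
Fix $R\in\G$ with $\E[vR']\ge0$, and $a>0$. Start at $M_0=\E R+a$ and use
$g_t=M_{t-1}+R-\E R$, stopping if the balance drops below $\E R$. Let $P$ be the
probability that the walk $\sum_{k\le t}(R(v_k)-\E R)$ falls below $-a$ by time $T$.
Then
\begin{equation}
\label{eq:fixed}
\OPT\ge(1-P)\,\lambda T\,\E[vR']-\E R-a .
\end{equation}

For (a), let $R$ be the ask at $\vmax-\delta$ with $\delta\le\ell_u/2$. Then
$\E[vR']\ge c\delta$ and $\E R^2\le C\delta^3$. With $a=2\sqrt{T\,\E R^2}$,
Kolmogorov's inequality gives $P\le1/4$. So
$\OPT\ge c\lambda T\delta-C\sqrt T\delta^{3/2}$. Taking $\delta$ to be a small
constant times $\min\{1,\lambda^2T\}$ gives
$\OPT\ge c\min\{\lambda T,\lambda^3T^2\}$. Together with $\OPT\ge\MYO$, this
proves~(a).

For (d), write $\Lambda=\log(\lambda^2T)\le\log T$, and take $R=|v|$ and
$a=(1+\eps)\sigma_0\sqrt{T\Lambda}$. As $a=o(T)$, the maximal form of Bernstein's
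inequality eventually gives
\[
P\le\exp\Bigl(-\frac{a^2}{2T\sigma_0^2+Ca}\Bigr)\le e^{-\Lambda/2}
=\frac1{\lambda\sqrt T}.
\]
By~\eqref{eq:fixed}, $\OPT\ge\mu\lambda T-\mu\sqrt T-\mu-a$. As $\eps$ is arbitrary,
this is the lower bound in (d).

\emph{Step 4: the lower bound in (c).}
Start at $m=\frac83A^2\lambda^3T^2$. When $\tau$ rounds remain, including the current
one, and the balance is $z$, put
\[
\eta=\Bigl(\frac{9z^2}{A\tau}\Bigr)^{1/3}.
\]
Let $R$ be the sum of the ask at $\vmax-\eta\sqrt{\ell_u}$ and the bid at
$\vmin+\eta\sqrt{\ell_l}$, and use $g=z+R-\E R$. Fix $\eps\in(0,1)$, and stop as soon
as $\tau<\eps T$ or $z\notin[\eps m,m/\eps]$.

Before stopping, $\eta$ has order $\lambda^2T\to0$, and $\eta/z$ has order
$1/(\lambda T)\to0$. So $g\in\G$ eventually, and the following estimates hold
uniformly. Let $U(\tau,z)=\lambda(3A\tau z)^{2/3}$. Continuity of $f$ gives
\[
\lambda\E[vR']=(1+o(1))\lambda A\eta=(1+o(1))\frac{U(\tau,z)}\tau,\qquad
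\Var R=(1+o(1))\frac{A\eta^3}3=(1+o(1))\frac{3z^2}\tau .
\]
Since $|g-z|=o(z)$, a second-order expansion gives
\[
\frac{\E\,U(\tau-1,g)}{U(\tau,z)}
=\Bigl(1-\frac1\tau\Bigr)^{2/3}\Bigl(1-(1+o(1))\frac{\Var R}{9z^2}\Bigr)
=1-\frac{1+o(1)}\tau .
\]
So the expected gain in each round is $1+o(1)$ times the expected decrease in $U$.
The total gains are $(1+o(1))(U(T,m)-\E\,U(\tau^*,z^*))$, where $(\tau^*,z^*)$ is the
state on stopping.

Optional stopping gives $\E z^*=m$. Hence the events $\tau^*<\eps T$, $z^*<\eps m$
and $z^*>m/\eps$ contribute at most $\eps^{2/3}$, $\eps^{2/3}$ and $\eps^{1/3}$,
respectively, to $\E\,U(\tau^*,z^*)/U(T,m)$. Since $U(T,m)=4A^2\lambda^3T^2$, the
profit is at least
\[
\bigl(4-12\eps^{1/3}-\tfrac83-o(1)\bigr)A^2\lambda^3T^2 .
\]
This proves (c).

\emph{Step 5: the upper bound in (b).}
Let $W_k(\theta)$ be the supremum of the gains minus $\theta M_0$ over $k$-round
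balance processes. It equals $\theta$ times the optimal $k$-round profit with
parameter $\lambda/\theta$. Fix $\eps\in(0,1/2)$. Since $\lambda T\to0$, part (a)
gives $W_k(\eps)\le C_\eps\lambda^2T$ for $k\le T$.

Let $Z$ be the set of points within $D\lambda$ of an endpoint of $I$, where $D$ is a
large constant. After a first round with curve $g$, the remaining gains are at most
$W_{k-1}(\theta)+\theta g(v)$ for every $\theta$. Use $\theta=\eps$ on $Z$ and
$\theta=1$ elsewhere. This gives
\[
W_k(1)\le\sup_{g\in\G}\E\bigl[\lambda vg'-(1-\eps)g\mathbf 1_Z\bigr]
+W_{k-1}(1)+\Pr[Z]\,W_{k-1}(\eps).
\]
We bound the supremum one order at a time. An ask at $\vmax-\delta$ with
$\delta\le D\lambda$ has the same value as in $K(1-\eps)$. With $\delta>D\lambda$ its
value is at most $C\lambda\delta-cD\lambda\delta$, which is negative for large $D$.
Bids are symmetric, so the supremum is at most $K(1-\eps)$. As $\Pr[Z]=O(\lambda)$,
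summing over $k$ gives
\[
\OPT\le TK(1-\eps)+C_\eps\lambda^3T^2 .
\]
Together with~\eqref{eq:K} and $\OPT\ge\MYO$, this proves (b).

\emph{Step 6: the upper bound in (d).}
Fix $\eps\in(0,1)$. Let $\theta=(1-\eps)\sqrt{\Lambda/T}/\sigma_0$, which tends to
zero, and let $\xi_t=|v_t|-\mu$. We define shadow prices from $b_0=1$. Call round $t$
\emph{active} if $\theta b_{t-1}\le\lambda/\Lambda$. Put
$b_t=b_{t-1}(1-\theta\xi_t)$ in active rounds and $b_t=b_{t-1}$ in the others. For
small $\theta$ this is a bounded positive martingale.

In an inactive round, $L_t(g)\le\lambda\mu$. In an active round, with
$k(v)=\int_v^{\vmax}(|w|-\mu)f(w)\,dw$,
\[
L_t(g)\le\E|\phi_u|=\int\bigl|\lambda vf(v)-\theta b_{t-1}k(v)\bigr|\,dv
=\lambda\mu-(1+o(1))\,\theta b_{t-1}\sigma_0^2 .
\]
Indeed, by dominated convergence, $y\mapsto\int|vf-yk|$ has derivative
$-\int\sgn(v)k(v)\,dv=-\sigma_0^2$ at zero, and we evaluate it at
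$y=\theta b_{t-1}/\lambda\le1/\Lambda\to0$. Theorem~\ref{thm:vw} now gives
\begin{equation}
\label{eq:dual}
\OPT\le\mu\lambda T-(1+o(1))\,\theta\sigma_0^2\sum_t\E[b_{t-1};\ t\text{ active}].
\end{equation}

Let $\tilde b_t=\prod_{j\le t}(1-\theta\xi_j)$, and let $Q$ be the probability
measure with density $\tilde b_T$. The $t$-th term of the sum in~\eqref{eq:dual}
equals $Q[\max_{j<t}\tilde b_j\le\lambda/(\theta\Lambda)]$. Under $Q$, the variables
$\log(1-\theta\xi_j)$ are i.i.d., with mean $(1+o(1))\theta^2\sigma_0^2/2$ and
variance $O(\theta^2)$. By Kolmogorov's inequality, with $Q$-probability tending to
one,
\[
\max_{j\le T}\log\tilde b_j\le(1+o(1))(1-\eps)^2\Lambda/2+\Lambda^{2/3}.
\]
This is eventually below $\log(\lambda/(\theta\Lambda))=\Lambda/2-O(\log\Lambda)$. So
the sum in~\eqref{eq:dual} is $(1-o(1))T$, and
$\OPT\le\mu\lambda T-(1-\eps-o(1))\sigma_0\sqrt{T\Lambda}$. This proves (d).
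\end{proof}

\paragraph{Several assets at once.}
Consider a one-shot AMM for $T$ assets as in~\cite{CFP}, with independent estimates
and an update rule that acts asset by asset. The trader's utility $u$ is nonnegative,
convex, and $1$-Lipschitz in each coordinate. So $M_t=\E[u\mid v_1,\dots,v_t]$ is a
balance process, and it has the same profit. All our upper bounds on $\OPT$
therefore apply to such AMMs. In particular, none is profitable when
$\sum_t\rho_t\le1$.

\section{Conclusion and open problems}

With a returning trader, the optimal orders still sit at roots of virtual value
functions, once rent is charged at the change in its shadow price. Other features of
the one-round solution need not persist. The no-trade gap can vanish, markets that
are unprofitable in every single round can open, and profit can grow quadratically
over a long range of horizons.

Several questions remain. In the two transition windows, where $\lambda T$ or
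$\lambda^2T$ is of constant order, we determine the profit only up to a constant
factor. We have also assumed that reports do not affect later reference prices. If
they did, a false report would give the trader lasting private information, and
Proposition~\ref{prop:ic} would no longer apply. Finally, it would be useful to know
how much of the gain over the myopic AMM remains when the trader can abandon a low
balance and return under a new identity.

\end{document}
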